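\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{geometry}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\title{On the iterates of the scaled two-metric projection method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\section{Abstract}
Wu and Xie proposed a scaled version of Bertsekas's two-metric projection method and showed that it finds an approximate first-order point in $\cO(\epsilon^{-2})$ iterations. We ask whether its iterates converge. They need not, even for nonnegative least squares with a fixed regularized Newton metric and unit steps. In this setting the method is universal: every continuous vector field on a box can be uniformly approximated by a field whose trajectories the iterates follow, along the solution set, on the time scale $\log k$. For convex quadratic programs with a bounded solution set and steps in the usual stable range, we prove that all runs converge if and only if the solution is unique or some solution is strictly complementary. The unscaled method converges on all these programs, and we show that it also has complexity $\cO(\epsilon^{-2})$.

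\section{Introduction}
We consider the bound-constrained problem
\begin{equation}\label{prob}
\min\; f(x)\quad\mbox{subject to}\quad x\ge0,
\end{equation}
where $f:\mathbb{R}^n\to\mathbb{R}$ has an $L$-Lipschitz gradient and is bounded below on the orthant. Two-metric projection \cite{B82,GB84} multiplies the gradient by a positive definite matrix $D_k$ and projects the resulting step in the Euclidean norm. Wu and Xie \cite{WX24} stated an $\cO(\epsilon^{-3})$ complexity bound for it. They obtained $\cO(\epsilon^{-2})$ by replacing $D_k$ with $S_kD_kS_k$, where the diagonal matrix $S_k$ damps the variables that the gradient pushes towards their bounds. Scalings that depend on the sign of the gradient in this way go back to Coleman and Li \cite{CL96}.

The result of \cite{WX24} controls a residual and leaves open where the iterates go when the solution is not unique. We answer this question for convex quadratic objectives.
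\begin{itemize}
\item Our main result, Theorem~\ref{thm:univ}, concerns $f(x)=\frac12\|Ax-b\|^2$ and $D_k=(A^TA+\mu I)^{-1}$, for any fixed $\mu>0$. By choosing $A$ and $b$, one can make the scaled method follow any differential equation, up to an arbitrarily small change of the vector field. In particular, the limit points can form a closed curve for an open set of starting points.
\item Theorem~\ref{thm:iff} characterizes the quadratic programs with a bounded solution set on which every run with $L\sup_k\|D_k\|<2$ converges. The constant $2$ cannot be increased.
\item Theorem~\ref{thm:unscaled} shows that the scaling causes the failure, and that it is not needed for the $\cO(\epsilon^{-2})$ bound.
\end{itemize}

Related methods usually have convergent iterates on such simple objectives. Examples are feasible descent methods under an error bound \cite{LT93}, short-step affine scaling for linear programs \cite{TL92}, and entropic Bregman gradient methods for subanalytic objectives \cite{CS26}. The later two-metric method of Wu and Xie \cite{WX25}, which does not use $S_k$, converges superlinearly under an error bound. Bolte and Pauwels \cite{BP20} gave nonconvergent examples for several convex optimization methods, using specially interpolated smooth functions. Chaotic behaviour is also known for affine scaling with long steps \cite{BFGR14}. Our examples are quadratic, and they exist however small the metric is.

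Three ideas from other areas enter our main result. A universality theorem of a similar type holds for replicator dynamics in matrix games \cite{AFP21}. Slow motion along a manifold of minimizers is familiar for stochastic gradient descent, where noise drives it \cite{LWA22}. The last step of our proof is a shadowing argument in the style of Bena\"im and Hirsch \cite{BH96}. We know of no earlier universality result for a deterministic descent method on convex quadratic programs.

\section{Optimal points}
Superscripts denote components and subvectors, and $\cP$ is the projection onto the orthant. The letters $c,C$ denote positive constants that may change from line to line. For $x\ge0$ and $g=\nabla f(x)$, let $S=S(x)$ be diagonal with
$$S[i,i]=\min\{x^i,1\}\ \text{ if } g^i>0,\qquad S[i,i]=1\ \text{ otherwise.}$$
Following \cite{WX24}, $x$ is an $\epsilon$-1o point if $\|Sg\|\le\epsilon$. Their second requirement, $g^i\ge-\epsilon$, follows from this one.

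\subsection{Convex quadratic programs}
By a \emph{quadratic program} we mean \eqref{prob} with
$$f(x)=\tfrac12\|Ax-b\|^2+q^Tx,\qquad L=\|A\|^2,$$
and with a nonempty bounded solution set $X^*$. Its feasible level sets are then bounded. Both $Ax_*$ and $g_*\triangleq\nabla f(x_*)\ge0$ are independent of $x_*\in X^*$, and
\begin{equation}\label{gap}
\Delta(x)\triangleq f(x)-f(x_*)=g_*^Tx+\tfrac12\|A(x-x_*)\|^2 .
\end{equation}

\begin{definition}
Let $\cN$ be the set of indices $i$ such that $x^i=0$ on all of $X^*$. Let $\cB$ be its complement and $\cN_0\triangleq\{i\in\cN\mid g_*^i=0\}$. The program is \emph{strictly complementary} if $\cN_0=\emptyset$.
\end{definition}

By convexity some solution has $x^\cB>0$. Hence $g_*^\cB=0$, and the program is strictly complementary exactly when $x_*+g_*>0$ for some solution.

\begin{lemma}\label{lem:eb}
On each feasible level set of a quadratic program,
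\begin{equation}\label{eb}
\dist(x,X^*)\le C\sqrt{\Delta(x)},\qquad \Delta(x)\le C\|Sg\|.
\end{equation}
If $\Delta(x)$ is small enough, then also $\|g^\cB\|\le C\|(Sg)^\cB\|$.
\end{lemma}
\begin{proof}
By \eqref{gap}, $X^*=\{x\ge0\mid Ax=Ax_*,\ g_*^Tx=0\}$. Hoffman's bound \cite{H52} gives $\dist(x,X^*)\le C(\|A(x-x_*)\|+g_*^Tx)$ for $x\ge0$, and the first inequality follows. The second follows from
$$\Delta(x)\le g^T(x-x_*)\le\sum_{g^i>0}g^ix^i+\sum_{g^i<0}|g^i|x_*^i .$$
Suppose that the last claim fails. Then there are $x_j\to\bar x\in X^*$ with $\|(S_jg_j)^\cB\|/\|g_j^\cB\|\to0$ and $g_j^\cB/\|g_j^\cB\|\to w\ne0$. The definition of $S$ forces $w\ge0$ and $w^T\bar x^\cB=0$. Let $A_\cB$ consist of the columns of $A$ indexed by $\cB$. Since $g_j^\cB=A_\cB^TA(x_j-x_*)$, the vector $w$ lies in the range of $A_\cB^T$. So $w^Tx^\cB$ is constant on $X^*$, and hence zero there. This is impossible at a solution with $x^\cB>0$.\qed
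\end{proof}

\section{Two-metric projection}
Fix $\sigma,\beta\in(0,1)$, $\epsilon>0$ and a positive definite diagonal matrix $M$. Write $g_k=\nabla f(x_k)$ and $S_k=S(x_k)$, and define
$$\omega_k\triangleq\|x_k-\cP(x_k-Mg_k)\|,\quad \epsilon_k\triangleq\min\{\epsilon,\omega_k\},\quad I_k^+\triangleq\{i\mid x_k^i\le\epsilon_k,\ g_k^i>0\}.$$
The symmetric matrices $D_k$ are \emph{admissible} if their eigenvalues lie in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$ and $D_k[i,j]=0$ for $i\in I_k^+$, $j\ne i$. Given a direction $p_k$, let $x_k(\alpha)\triangleq\cP(x_k-\alpha p_k)$ and
$$R_k(\alpha)\triangleq\alpha\sum_{i\notin I_k^+}g_k^ip_k^i+\sum_{i\in I_k^+}g_k^i\big(x_k^i-x_k^i(\alpha)\big).$$
The next iterate is $x_{k+1}=x_k(\alpha_k)$, where $\alpha_k$ is the first of $1,\beta,\beta^2,\dots$ such that
\begin{equation}\label{armijo}
f(x_k)-f(x_k(\alpha))\ge\sigma R_k(\alpha).
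\end{equation}
The \emph{unscaled method} of \cite{B82} uses $p_k=D_kg_k$. The \emph{scaled method} of \cite{WX24} uses $p_k=S_kD_kS_kg_k$. A \emph{run} is the infinite sequence generated from some $x_0\ge0$ with admissible matrices and no stopping test.

We first treat the unscaled method, for comparison.

\begin{theorem}\label{thm:unscaled}
Consider a run of the unscaled method with $\|g_k\|\le G$ for all $k$. It reaches an $\epsilon$-1o point within $\cO(\epsilon^{-2})$ iterations. On a quadratic program, it converges R-linearly to a solution.
\end{theorem}
\begin{proof}
Let $\bar g_k$ be the subvector of $g_k$ outside $I_k^+$. Define
$$r_k\triangleq\|\min\{x_k,g_k\}\|,\qquad \rho_k^2\triangleq\|\bar g_k\|^2+\sum_{i\in I_k^+}g_k^i\min\{x_k^i,g_k^i\}.$$
Then $\rho_k\ge\max\{r_k,\|\bar g_k\|\}$ and $\omega_k=\|\min\{x_k,Mg_k\}\|\ge cr_k$. For $\alpha\le1$, treating $I_k^+$ and its complement separately gives
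\begin{equation}\label{Rb}
R_k(\alpha)\ge\alpha\min\{1,\lambda_{\min}\}\rho_k^2,\qquad \|x_k(\alpha)-x_k\|^2\le\alpha\lambda_{\max}R_k(\alpha).
\end{equation}
Suppose that $\alpha\lambda_{\max}\|\bar g_k\|\le\epsilon_k$. Outside $I_k^+$, the projection can then only raise coordinates with $g_k^i\le0$, so $g_k^T(x_k(\alpha)-x_k)\le-R_k(\alpha)$. If also $\alpha L\lambda_{\max}\le2(1-\sigma)$, then \eqref{armijo} holds by \eqref{Rb}. Therefore $\alpha_k\ge c\min\{1,\epsilon_k/\|\bar g_k\|\}$, where the minimum is $1$ if $\bar g_k=0$. It follows that
\begin{equation}\label{udec}
f(x_k)-f(x_{k+1})\ge c\alpha_k\rho_k^2\ge c\rho_k\min\{\rho_k,\epsilon_k\}\ge c\min\{r_k,\epsilon\}^2,
\end{equation}
with $c$ independent of $\epsilon$. Since $\|S_kg_k\|\le\max\{1,G\}r_k$, the first claim follows.

The second claim uses a standard error bound argument. By \eqref{udec}, $r_k\to0$. For a quadratic program, $\dist(x_k,X^*)\le Cr_k$ when $r_k$ is small \cite{LT93}. Thus, for large $k$, every $i$ with $g_*^i>0$ satisfies $x_k^i\le\min\{\epsilon,M[i,i]g_k^i\}$. This gives $\omega_k\ge x_k^i$ and $i\in I_k^+$. Consequently $\|\bar g_k\|\le\|g_k-g_*\|\le C\epsilon_k$, and so $\alpha_k\ge c$. Moreover, \eqref{gap} gives $\Delta(x_k)\le C\rho_k^2$. By \eqref{udec}, $\Delta(x_k)$ decreases geometrically. By \eqref{armijo} and \eqref{Rb}, $\|x_{k+1}-x_k\|^2\le C\Delta(x_k)$.\qed
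\end{proof}

\begin{remark}
The stepsize can be of order $\epsilon$ only when $\|\bar g_k\|$ is large, and a large $\|\bar g_k\|$ makes up for it in \eqref{udec}. This is why the exponent $3$ in \cite[Theorem 1]{WX24} can be lowered to $2$.
\end{remark}

\section{Scaled two-metric projection}
In this section we apply the scaled method to a quadratic program and write $\Delta_k=\Delta(x_k)$. Constants may depend on the program, on $\sigma,\beta,\lambda_{\min},\lambda_{\max}$, and on an upper bound for $\Delta_0$.

We begin with the descent estimate of \cite{WX24}. Let $0\preceq D\preceq\lambda_{\max}I$, $p=SDSg$ and $\alpha\lambda_{\max}\|Sg\|\le1$. If $g^i>0$ then $\alpha p^i\le x^i$, so the projection can only raise coordinates with $g^i\le0$. Since $\|p\|^2\le\lambda_{\max}g^Tp$, we get
\begin{equation}\label{desc}
f(x)-f(\cP(x-\alpha p))\ge\alpha\big(1-\tfrac12\alpha\lambda_{\max}L\big)g^Tp .
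\end{equation}
For such $\alpha$ we have $R_k(\alpha)=\alpha g_k^Tp_k$, and $R_k$ is nondecreasing on $(0,\infty)$. Hence
\begin{equation}\label{sdec}
\alpha_k\ge c,\qquad \Delta_k-\Delta_{k+1}\ge c\|S_kg_k\|^2 .
\end{equation}
By \eqref{eb}, the right-hand side is at least $c\Delta_k\|S_kg_k\|$ and at least $c\Delta_k^2$. So $\Delta_k\to0$, and
\begin{equation}\label{sum}
\sum_k\sqrt{\Delta_k}\,\|S_kg_k\|\le C\sum_k\big(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\big)\le C\sqrt{\Delta_0}.
\end{equation}

The next lemma is used in both directions of Theorem~\ref{thm:iff}. Let $D_k^\cB$ and $S_k^\cB$ denote the principal submatrices indexed by $\cB$.

\begin{lemma}\label{lem:length}
Let $\lambda_{\max}L<2$ and let $\Delta_0$ be small enough. Suppose that for all $k<K\le\infty$, no coordinate $i\in\cN$ with $g_k^i\le0$ decreases, and
$$x_{k+1}^\cB=\cP\big(x_k^\cB-\alpha_kS_k^\cB D_k^\cB S_k^\cB g_k^\cB\big)+v_k,\qquad A_\cB v_k=0 .$$
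Then $\sum_{k<K}\big(\|x_{k+1}^\cN-x_k^\cN\|+\|g_k^\cB\|\big)\le C\sqrt{\Delta_0}$, with $C$ independent of $K$.
\end{lemma}
\begin{proof}
For $i\in\cN$ we have $x_k^i\le C\sqrt{\Delta_k}$ by \eqref{eb}. If this coordinate decreases, then $g_k^i>0$, and the decrease is at most $\lambda_{\max}x_k^i\|S_kg_k\|$. By \eqref{sum}, its total decrease is at most $C\sqrt{\Delta_0}$. It stays in $[0,C\sqrt{\Delta_0}]$, so its total variation has a bound of the same form.

Let $\psi(x)$ be the norm of the orthogonal projection of $A(x-x_*)$ onto the range of $A_\cB$. Then $c\psi(x)\le\|g^\cB\|\le C\psi(x)$. By \eqref{gap}, $f-\frac12\psi^2$ does not depend on $x^\cB$. Let $x'$ have blocks $x_{k+1}^\cB-v_k$ and $x_k^\cN$. By \eqref{sdec}, $\|S_kg_k\|$ is small, so \eqref{desc} applies to $D_k^\cB$ padded with zeros. With Lemma~\ref{lem:eb}, it gives
$$\psi(x_k)^2-\psi(x')^2=2\big(f(x_k)-f(x')\big)\ge c\|(S_kg_k)^\cB\|^2\ge c\psi(x_k)^2 .$$
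Therefore $\psi(x_{k+1})\le(1-c)\psi(x_k)+\|A\|\,\|x_{k+1}^\cN-x_k^\cN\|$. Sum over $k$ and use $\psi(x_0)\le\sqrt{2\Delta_0}$.\qed
\end{proof}

\begin{theorem}\label{thm:iff}
Fix $\sigma,\beta,\epsilon$. For a quadratic program, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $M$, every run of the scaled method with $\lambda_{\max}L<2$ converges.
\item[(b)] The program has a unique solution or is strictly complementary.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (b). Since $\dist(x_k,X^*)\to0$, only the strictly complementary case needs an argument. As in the proof of Theorem~\ref{thm:unscaled}, $\cN\subset I_k^+$ for large $k$. By admissibility, Lemma~\ref{lem:length} applies to a tail of the run with $v_k=0$. There $\|x_{k+1}^\cB-x_k^\cB\|\le\lambda_{\max}\|g_k^\cB\|$, so the run has finite length.

Now assume that (b) fails. Then $L>0$, since a linear function with a bounded solution set has a unique minimizer on the orthant. Take $\hat x\in X^*$ with $\hat x^\cB>0$, and a unit vector $v$ parallel to $X^*$. Then $v^\cN=0$, $Av=0$ and $v^T\nabla f\equiv0$. Set
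$$\rho=\min\{1,\min_{i\in\cB}\hat x^i\},\qquad \lambda=(1-\sigma)/L,\qquad M=I/(4\sqrt nL).$$
Obtain $x_0$ from $\hat x$ by giving the coordinates in $\cN_0$ small positive values, so that $\Delta_0$ is as small as needed below.

Let $h_k$ agree with $S_kg_k$ on $\{i\in\cN_0\setminus I_k^+\mid g_k^i>0\}$ and vanish elsewhere. Let $w_k^\cB=(S_k^\cB)^{-1}v^\cB$ and $w_k^\cN=0$. For signs $\varsigma_k=\pm1$, define
$$D_k=\lambda\Big(I-\frac{\varsigma_k\rho}{4\|h_k\|}\big(w_kh_k^T+h_kw_k^T\big)\Big),\qquad t_{k+1}=t_k+\varsigma_k\frac{\lambda\rho}4\|h_k\|,\qquad t_0=0,$$
with $D_k=\lambda I$ if $h_k=0$. Use the sign $+1$ until $t_k\ge\rho/8$, then $-1$ until $t_k\le-\rho/8$, and so on.

Near $X^*$, the coordinates in $\cN\setminus\cN_0$ have positive gradient and so stay at zero. Therefore
\begin{equation}\label{om}
\omega_k\le\|M\|\,\|g_k-g_*\|,\qquad\|g_k-g_*\|^2\le2L\Delta_k .
\end{equation}
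Suppose that $x_j^\cB\ge\rho/2$ componentwise for $j\le k$. Then $I_k^+\cap\cB=\emptyset$, $\|w_k\|\le2/\rho$ and $w_k\perp h_k$. Hence $D_k$ is admissible, with eigenvalues in $[\lambda/2,3\lambda/2]$. By \eqref{desc} the unit step is accepted. The projection is inactive because $\|S_kg_k\|$ is small. Since $w_k^TS_kg_k=v^Tg_k=0$, the step is
\begin{equation}\label{steer}
x_{k+1}=x_k-\lambda S_k^2g_k+(t_{k+1}-t_k)v .
\end{equation}
Lemma~\ref{lem:length} gives $\|(x_{k+1}-\hat x-t_{k+1}v)^\cB\|\le C\sqrt{\Delta_0}$. Also $|t_{k+1}|\le\rho/4$, so $x_{k+1}^\cB\ge\rho/2$. By induction, \eqref{steer} holds for all $k$. Lemma~\ref{lem:length} now shows that $\sum_k\|g_k^\cB\|<\infty$ and that $x_k-t_kv$ converges.

It remains to show that $\sum_k\|h_k\|=\infty$, since $t_k$ then oscillates forever. For $i\in\cN_0$ we have $x_k^i|g_k^i|\le C\Delta_k$, so \eqref{steer} gives $x_{k+1}^i\ge(1-C\Delta_k)x_k^i$. As $x_0^i>0$ and $x_k^i\to0$, we must have $\sum_k\Delta_k=\infty$. On the other hand,
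$$\Delta_k\le g_k^T(x_k-\hat x)\le\sqrt n\|h_k\|+\sqrt n\,\omega_k\|g_k-g_*\|+C\|g_k^\cB\|,$$
where the middle term accounts for $\cN_0\cap I_k^+$. By \eqref{om}, that term is at most $\Delta_k/2$. Hence $\sum_k\|h_k\|=\infty$.\qed
\end{proof}

\begin{remark}\label{rem:fix}
Lemma~\ref{lem:length} also gives a remedy. Fix $\rho>0$, and require $D_k[i,j]=0$ for $j\neq i$ whenever $x_k^i\le\rho$. The lemma then applies to a tail of every run with $\lambda_{\max}L<2$. Such runs have finite length on every quadratic program.
\end{remark}

\begin{remark}
The constant $2$ in Theorem~\ref{thm:iff} cannot be increased. Let $f(x)=x^1+\frac12e(x)^2$ with $e(x)=x^2+x^3-6$. This program is strictly complementary and has $L=2$. Choose $\delta,\kappa\in(0,\frac12)$ with $\sigma(1+2\kappa^2)\le1$, and take
$$x_0=\big(\tfrac12,\,3+\tfrac\kappa2,\,3\big),\qquad D_k=\diag\big(1,\ 1-\tfrac12x_k^1+\varsigma_k\delta,\ 1-\tfrac12x_k^1-\varsigma_k\delta\big),$$
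so that $\lambda_{\max}L\le2+2\delta$. While $x_k^2,x_k^3>1$, unit steps give $x_{k+1}^1=x_k^1(1-x_k^1)$ and $e(x_k)=(-1)^k\kappa x_k^1$. They are accepted, because $f$ decreases by at least $(x_k^1)^2$ and $R_k(1)\le(1+2\kappa^2)(x_k^1)^2$. The difference $x_k^2-x_k^3$ moves by $2\delta\kappa x_k^1$ in a direction selected by $\varsigma_k$. Since $\sum_kx_k^1=\infty$, it can be made to cross $[-1,1]$ back and forth forever.
\end{remark}

\section{The Newton metric for nonnegative least squares}
The nonconvergent runs above are steered by changing the metric. We now show that no steering is needed. Throughout this section,
\begin{equation}\label{newton}
f(x)=\tfrac12\|Ax-b\|^2,\qquad D_k\equiv D=(A^TA+\mu I)^{-1},\qquad M=I .
\end{equation}
In the runs that we construct $I_k^+$ is always empty, so $D$ is admissible without modification.

\begin{definition}
Let $Q\subset\mathbb{R}^d$ be a compact box and $X:Q\to X^*$ an injective affine map. A run \emph{follows} a curve $\bar u:[0,\infty)\to Q$ if $I_k^+=\emptyset$ and $\alpha_k=1$ for all $k$, and
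$$\|x_k-X(\bar u(t_k))\|=\cO(k^{-1/2})$$
for increasing times with $t_{k+1}-t_k\to0$ and $t_k=\tau\log k+\cO(1)$, where $\tau>0$.
\end{definition}

If $\bar u$ is Lipschitz, the limit points of such a run are exactly the images under $X$ of the limit points of $\bar u(t)$ as $t\to\infty$.

\begin{theorem}\label{thm:univ}
Fix $\mu>0$ and $\sigma,\beta\in(0,1)$. Let $Q\subset(1,\infty)^d$ be a compact box, $F:Q\to\mathbb{R}^d$ a continuous vector field, and $\delta>0$. There exist $A,b$, an injective affine map $X:Q\to X^*$, and a Lipschitz field $V$ with $\max_Q\|V-F\|\le\delta$, such that the following hold for the scaled method with \eqref{newton} and any $\epsilon>0$.
\begin{enumerate}
\item[(a)] The optimal value is $0$, $X^*$ is bounded, and the nonzero singular values of $A$ lie in $[\frac12,2]$.
\item[(b)] Every solution of $\dot u=V(u)$ that stays in a compact subset of the interior of $Q$ for $t\ge0$ is followed by some run.
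\item[(c)] Suppose that all solutions starting in a nonempty open set $U\subset Q$ stay in $Q$ for $t\ge0$. Then there is a nonempty open set of positive starting points, each of whose runs follows one of these solutions.
\end{enumerate}
\end{theorem}

The construction has three parts. A variable $\xi$ with zero multiplier decays like $k^{-1/2}$. Its scaled gradient is of order $1/k$, which is not summable, and this drives the motion. The truncation $\min\{x^i,1\}$ in $S$ supplies a piecewise linear nonlinearity. Finally, some variables are held at zero by the projection although their gradients are negative. They act on the other variables through $D$ without moving themselves, which allows a drift that is not a gradient flow.

\begin{proof}
We choose the parameters in the order $s$, $(v_j,\ell_j)_{j\le N}$, $\kappa$, $\eta$, $K$, $\bar\xi$.

\medskip\noindent\emph{Step 1: the problem.}
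The variables are $x=(u,y,z,\xi)\in\mathbb{R}^d\times\mathbb{R}^{2N}\times\mathbb{R}^N\times\mathbb{R}$, and
$$f(x)=\tfrac14\xi^2+\tfrac12\|e\|^2,\qquad e\triangleq y-Y(u)+Zz+\eta a\xi .$$
Here $Y$ is affine with linear part $W$, and $Z\in\mathbb{R}^{2N\times N}$ is block diagonal with $N$ copies of the column $(-1,1)^T$. The gradient is
$$g=\big(-W^Te,\ e,\ Z^Te,\ \tfrac12\xi+\eta a^Te\big).$$
We will work where $u\in Q$, $0<\xi<1$ and
\begin{equation}\label{signs}
e>0,\qquad Z^Te<0,\qquad g^\xi>0 .
\end{equation}
There $S=\diag(I,\Sigma,I,\xi)$ with $\Sigma=\diag(\min\{y^i,1\})$. Put $h=\xi g^\xi$. The vector $\pi=DSg$ is the unique solution of
\begin{equation}\label{sys}
\begin{gathered}
\mu\pi^u=-W^T(e-\nu),\qquad \mu\pi^y=\Sigma e-\nu,\qquad \mu\pi^z=Z^T(e-\nu),\\
(\mu+\tfrac12)\pi^\xi=h-\eta a^T\nu,\qquad\text{where }\ \nu\triangleq\pi^y-W\pi^u+Z\pi^z+\eta a\pi^\xi .
\end{gathered}
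\end{equation}
We write it as $\pi(\Sigma;e,h)$, and regard $\Sigma,e,h$ as independent arguments. It is linear in $(e,h)$. Let $J(\Sigma)$ be the matrix of the map $e\mapsto\Sigma\pi^y-W\pi^u$ at $h=0$. It depends continuously on $(\Sigma,W,\eta a)$.

For $W=0$, $\eta=0$ and $\Sigma=I$, solving \eqref{sys} gives $J=((1+\mu)I+ZZ^T)^{-1}$. The eigenvalues of this matrix are $1/(1+\mu)$ and $1/(3+\mu)$, so $\|I-J\|<1$. For $W=0$, $\eta=0$ and $\Sigma=\Sigma_0\triangleq\diag(1,s,\dots,1,s)$, the matrix $J$ consists of $N$ identical blocks. We can therefore fix $s\in(0,1)$, depending only on $\mu$, so that in this case
\begin{equation}\label{schoice}
\|I-J(\Sigma_0)\|<1,\qquad \gamma\triangleq\frac{1-s}{\mu s-(1-s)}\in(0,1].
\end{equation}

Write $t_+=\max\{t,0\}$. The functions $\ell(u)_+$, with $\ell$ affine, span a dense subspace of $C(Q)$ \cite{LLPS93}. We may rescale each $\ell$, and in the sum below the choice $\ell_j=0$ produces any constant. Hence there are $v_j\in\mathbb{R}^d$ and affine $\ell_j$, with $|\ell_j|\le1$ on $Q$, such that
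$$F_0(u)\triangleq\sum_{j=1}^Nv_j\big(3-\gamma\ell_j(u)_+\big)$$
is within $\delta/2$ of $F$ on $Q$. By adding two terms that cancel, we may assume that one $v_j$ equals $-(1,\dots,1)^T$. For small $\kappa>0$, set
$$Y^{2j-1}(u)=1-\kappa^2\ell_j(u),\quad Y^{2j}(u)=s+\kappa v_j^Tu,\quad a^{2j-1}=\kappa^{-2},\quad a^{2j}=\frac3{\gamma\mu}.$$
Then $W=\cO(\kappa)$ and $Y\ge s/2$ on $Q$. The point $X(u)\triangleq(u,Y(u),0,0)$ is feasible and has $f=0$.

Every solution has $\xi=0$ and $y^{2j}+z^j=s+\kappa v_j^Tu$. The equation with $v_j=-(1,\dots,1)^T$ bounds $u$, and the remaining equations then bound $z$ and $y$. For $W=0$ and $\eta=0$, the matrix $AA^T=\diag(I+ZZ^T,\frac12)$ has eigenvalues $1,3,\frac12$. So (a) holds if $\kappa$, and then $\eta$, is small.

\medskip\noindent\emph{Step 2: the steady state of the residual.}
For $u\in Q$, let $\Sigma=\Sigma(u)\triangleq\diag(\min\{Y^i(u),1\})=\Sigma_0+\cO(\kappa)$. We look for a solution of the first line of \eqref{sys} with $\eta\pi^\xi=1$ and $\Sigma\pi^y=W\pi^u$. In terms of the unknown $w=e-\nu$, set
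\begin{equation}\label{bars}
\begin{gathered}
\bar\pi^u=-W^Tw/\mu,\qquad \bar\pi^y=\Sigma^{-1}W\bar\pi^u,\qquad\bar\pi^z=Z^Tw/\mu,\\
\bar\nu=a+\mu^{-1}\big(ZZ^T+(I-\Sigma^{-1})WW^T\big)w,\qquad \bar e=w+\bar\nu .
\end{gathered}
\end{equation}
The only equation left is $\mu\bar\pi^y=\Sigma w-(I-\Sigma)\bar\nu$, that is,
$$\Big[\Sigma-\mu^{-1}(I-\Sigma)ZZ^T+\big(\Sigma^{-1}-\mu^{-1}(I-\Sigma)(I-\Sigma^{-1})\big)WW^T\Big]w=(I-\Sigma)a .$$
Entry $2j-1$ of the right-hand side is exactly $\ell_j(u)_+$. Up to $\cO(\kappa)$ changes in its matrix and right-hand side, uniformly on $Q$, this system is
$$w^{2j-1}=\ell_j(u)_+,\qquad sw^{2j}-\frac{1-s}\mu\big(w^{2j}-w^{2j-1}\big)=\frac{3(1-s)}{\gamma\mu}.$$
By \eqref{schoice}, the second equation is equivalent to $w^{2j}+\gamma w^{2j-1}=3$. For small $\kappa$ there is thus a unique solution $w(u)$. It is Lipschitz in $u$, and
$$w^{2j-1}=\ell_j(u)_++\cO(\kappa),\qquad w^{2j}=3-\gamma\ell_j(u)_++\cO(\kappa).$$
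It follows that $(Z^Tw)^j\ge1-\cO(\kappa)$. By \eqref{bars}, $\bar e^{2j-1}=\kappa^{-2}+\cO(1)$ and $1\le\bar e^{2j}=\cO(1)$. Hence, on $Q$,
\begin{equation}\label{barsigns}
\bar e>0,\qquad Z^T\bar e<0,\qquad\bar\pi^z>0 .
\end{equation}
Define
$$V(u)\triangleq\kappa^{-1}W^Tw(u)=F_0(u)+\cO(\kappa).$$
Fix $\kappa$ so small that the statements above hold, $\max_Q\|V-F\|\le\delta$, and $\|I-J(\Sigma(u))\|<1$ on $Q$ when $\eta=0$. Neither $V$ nor the quantities in \eqref{bars} depend on $\eta$.

For small $\eta>0$, put
$$\theta(u)\triangleq\frac1{2\mu+1+2\eta^2a^T\bar\nu(u)}=\frac1{2\mu+1}+\cO(\eta^2),\qquad\chi\triangleq\frac{\eta\kappa}\mu .$$
This choice of $\theta$ makes the last equation of \eqref{sys} hold as well. By linearity,
\begin{equation}\label{steady}
\pi\big(\Sigma(u);\ \eta\theta\xi^2\bar e,\ \tfrac12\xi^2\big)=\theta\xi^2\,\big(\eta\bar\pi^u,\ \eta\bar\pi^y,\ \eta\bar\pi^z,\ 1\big).
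\end{equation}
We take $\eta$ so small that
\begin{equation}\label{etachoice}
\vartheta\triangleq\max_{u\in Q}\|I-J(\Sigma(u))\|<1,\qquad\chi\operatorname{Lip}(V)\le\tfrac12 .
\end{equation}
One more smallness condition on $\eta$ appears in \eqref{lscheck}.

\medskip\noindent\emph{Step 3: one iteration.}
Let $r\triangleq e-\eta\theta(u)\xi^2\bar e(u)$, and define
$$\cR\triangleq\{x\mid u\in Q,\ \ 0<\xi\le\bar\xi,\ \ 0\le z^j\le\xi^3\ \forall j,\ \ \|r\|\le K\xi^3\}.$$
Since $(u,e,z,\xi)$ are affine coordinates, $\cR$ has nonempty interior. We take $\bar\xi$ and $K\bar\xi$ small. Until $K$ is fixed, the constants in $\cO(\cdot)$ do not depend on it.

On $\cR$ we have $e=\cO(\xi^2)$ and $y=Y(u)+\cO(\xi)>0$. Hence $\Sigma=\Sigma(u)+\cO(\xi)$ and $h=\frac12\xi^2+\cO(\xi^3)$. The signs \eqref{signs} hold by \eqref{barsigns}. Also $\omega\le\|g\|=\frac12\xi+\cO(\xi^2)<\xi$. The coordinates of $u$ and $y$ exceed $\xi$, and $g^z<0$. Therefore $I^+=\emptyset$. By \eqref{steady},
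\begin{equation}\label{piexp}
\pi=\theta\xi^2\big(\eta\bar\pi^u,\eta\bar\pi^y,\eta\bar\pi^z,1\big)+\pi(\Sigma(u);r,0)+\cO(\xi^3).
\end{equation}
Let $x'=\cP(x-S\pi)$ be the unit step. By \eqref{barsigns}, $\pi^z\ge c\xi^2>z$ componentwise, so $z'=0$. No other coordinate is projected, because $\pi=\cO(\xi^2)$. In particular, $x\mapsto x'$ is continuous on $\cR$. Using $\Sigma(u)\bar\pi^y=W\bar\pi^u$, we obtain
\begin{equation}\label{enew}
e'=e-(\Sigma\pi^y-W\pi^u)-Zz-\eta a\xi\pi^\xi=e-J(\Sigma(u))r+\cO(\xi^3).
\end{equation}
We have $u'-u=\cO(\xi^2)$ and $\xi'/\xi=1+\cO(\xi^2)$. If $u'\in Q$, the vector $\eta\theta(u)\xi^2\bar e(u)$ therefore changes by $\cO(\xi^4)$. Thus $\|r'\|\le(\vartheta K+C_1)\xi^3$, with $C_1$ independent of $K$. Fix $K=2C_1/(1-\vartheta)$. For small $\bar\xi$, \eqref{piexp} now gives
\begin{equation}\label{slow}
u'=u+\chi\theta(u)\xi^2V(u)+\cO(\xi^3),\qquad\xi'=\xi\big(1-\theta(u)\xi^2+\cO(\xi^3)\big),
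\end{equation}
and $x'\in\cR$ whenever $u'\in Q$.

It remains to check the line search. By \eqref{enew} and \eqref{slow}, $\|A(x'-x)\|^2=\cO(\xi^6)$. Consider the sums $g^Tp=(Sg)^T\pi$ and $g^T(x-x')$. In each, the coordinate $\xi$ contributes $h\pi^\xi=\frac12\theta\xi^4+\cO(\xi^5)$. The other coordinates contribute at most $C_2\eta^2\xi^4+\cO(\xi^5)$ in absolute value, where $C_2$ is independent of $\eta$ and $K$. We require of $\eta$ that
\begin{equation}\label{lscheck}
2C_2\eta^2<\tfrac12(1-\sigma)\min_Q\theta .
\end{equation}
Then \eqref{armijo} holds with $\alpha=1$ throughout $\cR$, provided that $\bar\xi$ is small.

\medskip\noindent\emph{Step 4: comparison with the flow.}
Extend $V$ to $\mathbb{R}^d$ by composing it with the projection onto $Q$, and let $\varphi_t$ be its flow. Start at $x_0\in\cR$. Call $j$ \emph{regular} if $u_0,\dots,u_j\in Q$; then $x_j\in\cR$. Define
$$t_j\triangleq\chi\log(\xi_0/\xi_j),\qquad\Theta_j\triangleq\varphi_{-t_j}(u_j).$$
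For regular $j$, \eqref{slow} shows that $\xi_{j+1}^{-2}-\xi_j^{-2}$ lies between two positive constants, and that
$$\|u_{j+1}-\varphi_{t_{j+1}-t_j}(u_j)\|\le C\xi_j^3\le C(\xi_j-\xi_{j+1}).$$
By \eqref{etachoice} and Gronwall's inequality, the maps $\varphi_{\pm(t_l-t_k)}$ have Lipschitz constant at most $(\xi_k/\xi_l)^{1/2}$ for $k\le l$. Hence, for regular $j$ and $k\le j$,
\begin{equation}\label{tele}
\|\varphi_{t_k}(\Theta_{j+1})-\varphi_{t_k}(\Theta_j)\|\le C_0\sqrt{\xi_k}\,\big(\sqrt{\xi_j}-\sqrt{\xi_{j+1}}\big),
\end{equation}
where $C_0$ is independent of $x_0$.

Suppose that every index is regular. Then $\xi_k$ is of exact order $k^{-1/2}$, so $t_k=\frac\chi2\log k+\cO(1)$, and $t_{k+1}-t_k\to0$. By \eqref{tele} with $k=0$, the sequence $\Theta_j$ has a limit $\Theta$. Summing \eqref{tele} over $j\ge k$ gives
$$\|\varphi_{t_k}(\Theta)-u_k\|\le C_0\xi_k .$$
Since $\|x_k-X(u_k)\|=\cO(\xi_k)$, the run follows $t\mapsto\varphi_t(\Theta)$ whenever this curve stays in $Q$.

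To prove (c), take $x_0$ in the interior of $\cR$ such that the closed ball of radius $C_0\xi_0$ about $u_0$ lies in $U$. These points form a nonempty open set of positive vectors. If $j$ is regular, \eqref{tele} places $\Theta_{j+1}$ in that ball, so $u_{j+1}=\varphi_{t_{j+1}}(\Theta_{j+1})\in Q$. Thus every index is regular, and $\Theta\in U$.

To prove (b), let $\bar u$ be the given solution. Choose a continuous $\zeta:\mathbb{R}^d\to[0,1]$ that is supported in the interior of $Q$ and equals $1$ within some distance $\rho>0$ of the orbit of $\bar u$. Fix $\xi_0\le\bar\xi$ with $C_0\xi_0<\rho$. Parametrize $x_0$ by $u_0$, taking $z_0=0$ and $r_0=0$. On the closed ball of radius $C_0\xi_0$ about $\bar u(0)$, define
$$\Phi(u_0)\triangleq u_0+\sum_{j\ge0}\Big(\prod_{l\le j}\zeta(u_l)\Big)(\Theta_{j+1}-\Theta_j),$$
where a term is zero once one of its factors $\zeta(u_l)$ vanishes. Only regular indices contribute, and each term is continuous in $u_0$. By \eqref{tele}, the series converges uniformly and $\|\Phi(u_0)-u_0\|\le C_0\xi_0$. Brouwer's theorem, applied to $u_0\mapsto\bar u(0)+u_0-\Phi(u_0)$, gives a point $u_0$ with $\Phi(u_0)=\bar u(0)$.

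For this $u_0$, suppose that $k$ is the first index with $\zeta(u_k)<1$. Then \eqref{tele} gives $\|\bar u(0)-\Theta_k\|\le C_0\sqrt{\xi_0\xi_k}$. Applying $\varphi_{t_k}$ yields $\|\bar u(t_k)-u_k\|\le C_0\xi_0<\rho$, so $\zeta(u_k)=1$, a contradiction. Hence every index is regular and $\Theta=\Phi(u_0)=\bar u(0)$.\qed
\end{proof}

\subsection{An example with a cycle of limit points}
\begin{corollary}
For every $\mu>0$ and $\sigma,\beta\in(0,1)$, there are a nonnegative least-squares problem with a bounded solution set and a nonempty open set of starting points with the following property. From each of these points, the scaled method with \eqref{newton} accepts every unit step, and its limit points form a simple closed curve.
\end{corollary}
\begin{proof}
Let $Q=[2,6]^2$ and $w=u-(4,4)$, and let $w^\perp$ be the rotation of $w$ by a right angle. Apply Theorem~\ref{thm:univ} with $F(u)=(1-\|w\|^2)w+w^\perp$ and $\delta=\frac14$. The radial component of $F$ is $\frac38$ on $\|w\|=\frac12$ and $-\frac{15}8$ on $\|w\|=\frac32$. So the annulus $U=\{\frac12<\|w\|<\frac32\}$ is forward invariant for $V$. On its closure the tangential component of $V$ is at least $\frac14$, so $V$ has no zero there. By the Poincar\'e--Bendixson theorem, the limit set of every solution starting in $U$ is a periodic orbit. Now use part (c).\qed
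\end{proof}

\begin{remark}
These runs agree with the guarantees of \cite{WX24}: both $f(x_k)$ and $\|S_kg_k\|$ are of order $1/k$. With the stopping test restored, the output for tolerance $\epsilon$ lies within $\cO(\sqrt\epsilon)$ of $X(\bar u(t))$ at a time $t=\tau\log(1/\epsilon)+\cO(1)$. The constant $\tau$ in our construction is very small. We do not claim that full cycles would be seen in a computation of practical length.
\end{remark}

\begin{remark}
By part (a), $\|D\|L\le4/\mu$ and $D$ has condition number at most $1+4/\mu$. Taking $\mu$ large shows that universality occurs with arbitrarily short steps and with a metric arbitrarily close to a multiple of the identity. For an exactly diagonal metric with such short steps, every run converges by Remark~\ref{rem:fix}.
\end{remark}

\section{Conclusion}
We studied the iterates of the scaled two-metric projection method. On nonnegative least squares with a fixed regularized Newton metric, they can follow the trajectories of a uniformly dense set of vector fields along the solution set. On a convex quadratic program with a bounded solution set, all runs with $\lambda_{\max}L<2$ converge exactly when the solution is unique or the program is strictly complementary. In this range, making the metric diagonal on all variables below a fixed threshold restores convergence. The unscaled method needs no such change and has the same order of complexity.

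Our construction keeps $\mu$ fixed. It remains open whether universality persists when the regularization tends to zero with the residual, as it does in \cite{WX25}.

\end{document}
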